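# Efficient Contextual Bandits with Approximation Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider *contextual bandits* with i.i.d. data when the policy class can be searched only by an approximation algorithm with multiplicative factor $\alpha$. The known reductions to policy optimization that attain $\sqrt T$ regret need an essentially exact oracle. For $\alpha\neq1$, the best known bound on the *$\alpha$-regret* is of order $T^{2/3}$. We give algorithms, for both losses and payoffs, with $\alpha$-regret $\tilde O(\sqrt{KT\log N})$, where $K$ is the number of arms and $N$ is the number of policies. They make $\tilde O(\sqrt{KT/\log N})$ oracle calls in total. Up to logarithmic factors, both bounds match those known for exact oracles, and neither the algorithms nor the bounds depend on $\alpha$. We also prove that for every fixed $\alpha\ge1/2$ this regret is optimal, up to logarithmic factors, among algorithms that make polynomially many oracle calls.

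## 1 Introduction

In the contextual bandit problem, a learner repeatedly sees a context, picks one of $K$ arms, and observes the loss (or payoff) of that arm only. It competes with the best of $N$ *policies*, each of which maps contexts to arms. We study the standard agnostic setting, in which the $T$ rounds are drawn independently from an arbitrary unknown distribution. The Exp4 algorithm [3] has regret $O(\sqrt{KT\log N})$, but its running time is linear in $N$, which is usually exponentially large.

The usual remedy is an *oracle* that returns the best policy for a weighted data set. Langford and Zhang [17] used such an oracle to obtain regret of order $T^{2/3}$. Dudík et al. [7] reached $\tilde O(\sqrt{KT\log N})$, and Agarwal et al. [1] did so with only $\tilde O(\sqrt{KT/\log N})$ calls. However, the problem that the oracle solves is NP-hard for most policy classes of interest. An efficient algorithm can often guarantee at best a value within a factor $\alpha$ of the optimum, with $\alpha>1$ for losses and $\alpha<1$ for payoffs. The appropriate benchmark is then $\alpha$ times the value of the best policy, and the gap to it is called the $\alpha$-regret.

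For online *linear* optimization, Kakade, Kalai and Ligett [14] showed that any approximation algorithm yields low $\alpha$-regret, and Garber [10] made this reduction oracle-efficient. These results do not cover contextual bandits. Viewed as a linear problem, a contextual bandit has one coordinate per context-arm pair, and no context need ever appear twice. Exploring uniformly and then calling the oracle once gives $\alpha$-regret of order $T^{2/3}$, and we know of no better general bound for $\alpha\neq1$. This leaves the question of whether the $\sqrt T$ rate requires exact optimization.

We show that it does not. Every approximation algorithm, used as a black box, gives $\alpha$-regret $\tilde O(\sqrt{KT\log N})$ with essentially the oracle complexity of [1]. Our algorithms do not know $\alpha$, play only policies that the oracle has returned, and also handle semi-bandit feedback. We complement them with a lower bound that holds separately for each fixed $\alpha\ge1/2$. Table 1 compares the results.

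| Reference | oracle | $\alpha$-regret | total oracle calls |
|---|---|---|---|
| Explore first, cf. [17] | any $\alpha$ | $T^{2/3}(K\log N)^{1/3}$ | $1$ |
| Dudík et al. [7] | $\alpha=1$ | $\sqrt{KT\log N}$ | polynomial |
| Agarwal et al. [1] | $\alpha=1$ | $\sqrt{KT\log N}$ | $\sqrt{KT/\log N}$ |
| This paper (Thm. 1) | any $\alpha$ | $\sqrt{KT\log N}$ | $\sqrt{KT/\log N}$ |
| This paper (Thm. 2), lower bound | fixed $\alpha\ge1/2$ | $\sqrt{KT\log N}$ | any polynomial |

*Table 1: Cumulative $\alpha$-regret and oracle complexity. Constants and factors logarithmic in $T$ and $K$ are omitted.*

The algorithms of [7, 1] solve a feasibility problem: find a low-regret mixture of policies that explores every good policy sufficiently. An approximation oracle does not let us check its constraints. Garber [10] faces a similar obstacle when projecting onto an intractable set, and two ideas in his solution have analogues in ours. The first, which goes back to [14], is to give up feasibility and ask only that each step move the iterate closer to *every* comparator. The second is amortization. A single projection may be expensive, but its cost is bounded by the drop in a distance, and these drops telescope over consecutive projections.

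In our setting the iterate is a list of policies, and its distance to a comparator measures how poorly the list explores that comparator. The amortized cost is regret, where in [10] it is the number of oracle calls. We show that every answer of the oracle is good, or explores something new, or comes after the distance to the unknown best policy has halved. This plays the role of Garber's separation-or-decomposition step, although we do not need the Ellipsoid method.

Losses raise a further difficulty. Optimism calls for subtracting an exploration bonus, but a multiplicative guarantee applies only to non-negative costs. We obtain the effect of a negative bonus from non-negative weights on observed losses, by underweighting old observations and overweighting new ones.

### 1.1 Additional related work

Hazan et al. [12] improved the bounds of [10] for linear problems. Chen, Wang and Yuan [5] use approximation oracles for semi-bandits without contexts, where each arm can be estimated separately. Approximation algorithms with additional structure, such as those based on relaxations, are treated in [20, 6]. Exact oracles give $\tilde O(\sqrt T)$ regret for contextual semi-bandits [16] and, by a recent result, for adversarial losses on i.i.d. contexts that the learner can sample [4]. Reductions to regression [8] avoid policy optimization, but they assume a well-specified model of the losses.

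Several of our ingredients are known. The counts of past policies and Lemma 2 come from Xu and Zeevi [21]. Our replay weights are a form of implicit exploration [19, 9]. Cancelling a comparator's estimation error with a bonus goes back to [3], and using the oracle to find poorly explored policies is the approach of [7, 1]. The lower bound combines the argument of [3] with a policy hidden from the oracle's user, in the spirit of [15, 13].

### 1.2 Organization of the paper

Section 2 defines the setting and collects basic tools. Section 3 develops the main procedure, which extends a list of policies using the approximation oracle. Section 4 gives the complete algorithms and their guarantees, and Section 5 proves the lower bound.

## 2 Preliminaries

### 2.1 Contextual bandits with approximation oracles

Let $\mathcal X$ be a set of contexts and let $1\le m\le K$. A *policy* is a measurable map $\pi$ from $\mathcal X$ to subsets of $[K]$ of size at most $m$. In the standard problem every $\pi(x)$ is a single arm. General subsets give the semi-bandit problem.

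The pairs $(x_t,f_t)\in\mathcal X\times[0,1]^K$ are drawn independently from an unknown distribution. On round $t$ the learner sees $x_t$, chooses a set $A_t$ of arms, and observes $f_t(a)$ for $a\in A_t$. Its loss or payoff is $f_t(A_t):=\sum_{a\in A_t}f_t(a)$. To *play* $\pi$ means to choose $A_t=\pi(x_t)$. The value of a policy is $F(\pi):=\mathbb E[f_1(\pi(x_1))]$.

A *weighted sample* $\mathcal S$ is a finite list of triples $(x,a,w)$ with $w\ge0$. It gives a policy the score
$$\mathcal S(\pi):=\sum_{(x,a,w)\in\mathcal S}w\,\mathbf 1\{a\in\pi(x)\}.$$
Fix a benchmark class $\Pi^*$. An *$\alpha$-approximation oracle* $\mathcal O$ maps weighted samples to policies in a class $\Pi$ of size at most $N$, and for all $\mathcal S$ and all $\pi^*\in\Pi^*$ it satisfies
$$
\begin{cases}
\mathcal S(\mathcal O(\mathcal S))\le\alpha\,\mathcal S(\pi^*)&\text{for losses, where }\alpha\ge1;\\
\mathcal S(\mathcal O(\mathcal S))\ge\alpha\,\mathcal S(\pi^*)&\text{for payoffs, where }0<\alpha\le1.
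\end{cases}\tag{1}
$$
The usual case is $\Pi^*=\Pi$. Our upper bound allows any $\Pi^*$, so the oracle may be improper. It may also be randomized, with (1) holding in expectation. We define
$$
\alpha\text{-regret}:=
\begin{cases}
\mathbb E\sum_{t=1}^Tf_t(A_t)-\alpha T\inf_{\pi^*\in\Pi^*}F(\pi^*)&\text{for losses};\\[2pt]
\alpha T\sup_{\pi^*\in\Pi^*}F(\pi^*)-\mathbb E\sum_{t=1}^Tf_t(A_t)&\text{for payoffs}.
\end{cases}
$$
Throughout we assume $N\ge2$ and $T\ge3$.

### 2.2 Additional notation

Given a list of policies $\pi_1,\pi_2,\dots$, put
$$n_j(x,a):=|\{i\le j: a\in\pi_i(x)\}|,\qquad \beta_j(x,a):=\frac1{1+n_j(x,a)}.$$
These quantities can be computed at any context, including one never seen before. We use two notions of *distance* from the first $j$ policies to a policy $\pi$:
$$U_j(\pi):=\mathbb E_{x}\sum_{a\in\pi(x)}\beta_j(x,a),\qquad V_j(\pi):=\mathbb E_{(x,f)}\sum_{a\in\pi(x)}f(a)\beta_j(x,a).$$
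The expectations are over a fresh draw with the policies held fixed, so the distances are random when the list is. We have $0\le V_j\le U_j\le m$ and $V_j\le F$.

We write $\mathbb E_t$ for expectation conditioned on everything that happens before $(x_t,f_t)$ is drawn, including the oracle's random choices.

### 2.3 Basic tools and the exact-oracle approach

#### 2.3.1 One-sided deviations

The following standard lemma is proved in the appendix.

**Lemma 1.** *Let $I$ be a finite set. For each $i\in I$ and each $t$ in a fixed range of rounds, let $Z_t(i)\ge0$ be bounded and determined by the end of round $t$. Put*
$$Z(i)=\sum_tZ_t(i),\qquad\mu(i)=\sum_t\mathbb E_t[Z_t(i)],\qquad v(i)=\sum_t\mathbb E_t[Z_t(i)^2].$$
*Then for every $\theta>0$:*

1. $\mathbb E\max_{i}\big[\mu(i)-\frac\theta2v(i)-Z(i)\big]\le\frac{\ln|I|}\theta$.
2. *If always $\theta Z_t(i)\le1$, then* $\mathbb E\max_{i}\big[Z(i)-\mu(i)-\theta v(i)\big]\le\frac{\ln|I|}\theta$.

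#### 2.3.2 Moving closer to every policy

Appending any policy to the list can only decrease the distances:
$$\forall\pi:\qquad U_j(\pi)\le U_{j-1}(\pi),\qquad V_j(\pi)\le V_{j-1}(\pi).\tag{2}$$
This is our counterpart of the inequality that defines an infeasible projection in [10]. In addition, the appended policies cannot often be far from the list.

**Lemma 2** (cf. [21]). *Every list of $n$ policies satisfies $\sum_{j=1}^nU_{j-1}(\pi_j)\le K(1+\ln n)$.*

*Proof.* Fix $(x,a)$. As $j$ runs over the indices with $a\in\pi_j(x)$, the value $\beta_{j-1}(x,a)$ runs over $1,\frac12,\frac13,\dots$. These values sum to at most $1+\ln n$. Now sum over $a$ and average over $x$. ∎

#### 2.3.3 The exact-oracle approach

The algorithm of [1] computes a mixture $Q$ of policies under which the quantity $\mathbb E_x[1/Q(\pi(x)\mid x)]$ is bounded, for every $\pi$, in terms of the estimated regret of $\pi$. To find a violated constraint, it minimizes the estimated loss minus a multiple of this quantity. The minimization must be accurate to about $T^{-1/2}$, whereas (1) permits an error of constant size.

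For losses, the costs in this minimization are also partly negative. Adding a constant $c$ to the cost of every arm is harmless when $\alpha=1$, but otherwise it permits a further error of $(\alpha-1)c$ per round. The extended oracle of [14, 10] instead passes only the positive part of its input to the oracle. Here that would remove the bonus from exactly the arms that have not been observed.

## 3 Oracle-efficient Exploration Without Feasibility

This section presents our main procedure, Algorithm 1, which doubles the length of a list of policies. It first *replays* the existing policies on fresh rounds, and then *searches* for new ones. In the loss version, the weight function applied to an observation is fixed before the observation is made, and is never revised. This is what allows us to apply Lemma 1, even though the oracle's answers may depend arbitrarily on the data.

---

**Algorithm 1: Replay and Search**

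1. input: policies $\pi_1,\dots,\pi_J$, block length $b$
2. $\mathcal R\gets\emptyset$, $\mathcal C\gets\emptyset$
3. **for** $i=1,\dots,J$ **do** (replay)
   - play $\pi_i$ for $b$ rounds
   - for each of these rounds $t$ and each $a\in\pi_i(x_t)$, add $\big(x_t,\,a,\,\frac1bf_t(a)\beta_J(x_t,a)\big)$ to $\mathcal R$
4. **for** $j=J+1,\dots,2J$ **do** (search)
   - *payoffs only:* replace $\mathcal C$ by the list of triples $\big(x_t,\,a,\,\frac4{Jb}\beta_{j-1}(x_t,a)\big)$, over all rounds $t$ of step 3 and all $a\in[K]$
   - let $\mathcal S_j$ be the concatenation of $\mathcal R$ and $\mathcal C$, and set $\pi_j\gets\mathcal O(\mathcal S_j)$
   - play $\pi_j$ for $b$ rounds
   - *losses only:* for each of these rounds $t$ and each $a\in\pi_j(x_t)$, add $\big(x_t,\,a,\,\frac2bf_t(a)(\beta_{j-1}-\beta_j)(x_t,a)\big)$ to $\mathcal C$

---

All weights are non-negative, so every oracle call is legal. The input policies may be random, as long as they are determined before the procedure starts.

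Fix a comparator $\pi^*\in\Pi^*$. We define the per-round $\alpha$-regret $r_j$ of $\pi_j$ and the expected distance $D_j$ to the comparator by
$$
\begin{array}{lll}
r_j:=\mathbb E F(\pi_j)-\alpha F(\pi^*),&D_j:=\mathbb E V_j(\pi^*)&\text{for losses};\\[2pt]
r_j:=\alpha F(\pi^*)-\mathbb E F(\pi_j),&D_j:=\mathbb E U_j(\pi^*)&\text{for payoffs}.
\end{array}
$$
By (2), the sequence $D_j$ is non-increasing.

### 3.1 The replay sample

The replay sample underestimates the value of each policy by exactly its distance $V_J$ from the list.

**Lemma 3.** *Let $Z_t(\pi)$ be the contribution of replay round $t$ to $\mathcal R(\pi)$. For every policy $\pi$ we have $0\le Z_t(\pi)\le m/b$ and*
$$\sum_t\mathbb E_t[Z_t(\pi)]=F(\pi)-V_J(\pi),\qquad\sum_t\mathbb E_t[Z_t(\pi)^2]\le\frac mbV_J(\pi).$$

*Proof.* If $\pi_i$ is played on round $t$, then
$$Z_t(\pi)=\frac1b\sum_{a\in\pi(x_t)\cap\pi_i(x_t)}f_t(a)\beta_J(x_t,a)\le\frac mb.$$
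Each of the $J$ policies is played $b$ times, and $n_J(x,a)$ of them use the pair $(x,a)$. Since $n_J\beta_J=1-\beta_J$,
$$\sum_t\mathbb E_t[Z_t(\pi)]=\mathbb E_{(x,f)}\sum_{a\in\pi(x)}f(a)\,n_J(x,a)\beta_J(x,a)=F(\pi)-V_J(\pi).$$
For the second claim, we use the Cauchy–Schwarz inequality and $f(a)^2\le f(a)$, and then $n_J\beta_J\le1$:
$$\sum_t\mathbb E_t[Z_t(\pi)^2]\le\frac mb\,\mathbb E_{(x,f)}\sum_{a\in\pi(x)}f(a)\,n_J(x,a)\beta_J(x,a)^2\le\frac mbV_J(\pi).\qquad∎$$

### 3.2 Searching with losses

Suppose the search weights did not have the factor 2. They would then reduce the underestimate from $V_J$ to $V_{j-1}$. But the noise of the replay sample would remain, and it scales with $V_J$. The oracle could keep exploiting this noise in a region that has since been well explored. The factor 2 adds a surplus that covers the noise. The same surplus may overcharge the comparator, but only after its distance has halved.

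**Lemma 4** (Good answer or progress, losses). *For $J<j\le2J$,*
$$r_j\le\alpha\,(D_J-2D_{j-1})+2\,\mathbb E U_{j-1}(\pi_j)+\frac{3m\ln N}{2b}.$$

*Proof.* Let $Z_t(\pi)$ be the contribution of round $t$ to $\mathcal S_j(\pi)$, and define $\mu(\pi)$ and $v(\pi)$ as in Lemma 1.

Consider a search round on which $\pi_i$ is played, where $J<i<j$. The difference $(\beta_{i-1}-\beta_i)(x,a)$ lies in $[0,\frac12]$, and it vanishes unless $a\in\pi_i(x)$. Hence
$$Z_t(\pi)=\frac2b\sum_{a\in\pi(x_t)}f_t(a)\,(\beta_{i-1}-\beta_i)(x_t,a)\in\Big[0,\frac mb\Big].$$
Both $\beta_{i-1}$ and $\beta_i$ are determined before this block of $b$ rounds begins. The conditional means in the block therefore sum to $2(V_{i-1}(\pi)-V_i(\pi))$, and the conditional second moments sum to at most $m/b$ times this amount. Summing over the blocks and adding the replay rounds by Lemma 3, we get for every policy $\pi$
$$\mu(\pi)=F(\pi)+V_J(\pi)-2V_{j-1}(\pi),\qquad v(\pi)\le\frac{3m}bV_J(\pi).\tag{3}$$

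Apply item 1 of Lemma 1 with $I=\Pi$ and $\theta=2b/(3m)$. By (3), $\frac\theta2v(\pi)\le V_J(\pi)$, and so
$$\mathbb E\max_{\pi\in\Pi}\big[F(\pi)-2V_{j-1}(\pi)-\mathcal S_j(\pi)\big]\le\frac{3m\ln N}{2b}.$$
Taking $\pi=\pi_j$ and using $V_{j-1}\le U_{j-1}$ gives
$$\mathbb E F(\pi_j)\le\mathbb E\mathcal S_j(\pi_j)+2\,\mathbb E U_{j-1}(\pi_j)+\frac{3m\ln N}{2b}.$$
Finally, $\pi^*$ is fixed, so $\mathbb E\mathcal S_j(\pi^*)=\mathbb E\mu(\pi^*)$. Thus (1) and (3) give
$$\mathbb E\mathcal S_j(\pi_j)\le\alpha\,\mathbb E\mathcal S_j(\pi^*)=\alpha\big(F(\pi^*)+D_J-2D_{j-1}\big).$$
The last two displays prove the lemma. ∎

### 3.3 Searching with payoffs

For payoffs the exploration bonus is non-negative, so it can be passed to the oracle directly. The resulting inequality has the same form.

**Lemma 5** (Good answer or progress, payoffs). *For $J<j\le2J$,*
$$r_j\le\alpha\,(D_J-2D_{j-1})+8\,\mathbb E U_{j-1}(\pi_j)+\frac{9m\ln N}{b}.$$

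*Proof.* Put $\delta=m\ln N/b$. We have $\mathcal S_j(\pi)=\mathcal R(\pi)+4\hat U(\pi)$, where
$$\hat U(\pi):=\frac1{Jb}\sum_{t\text{ in the replay}}\ \sum_{a\in\pi(x_t)}\beta_{j-1}(x_t,a).$$

We first treat $\mathcal R$. Apply item 2 of Lemma 1 with $I=\Pi$ and $\theta=b/m$. By Lemma 3, $\mu(\pi)+\theta v(\pi)\le F(\pi)$. This gives the first inequality below. The second follows from Lemma 3 and $V_J\le U_J$:
$$\mathbb E\mathcal R(\pi_j)\le\mathbb E F(\pi_j)+\delta,\qquad\mathbb E\mathcal R(\pi^*)\ge F(\pi^*)-D_J.\tag{4}$$

We next treat $\hat U$. The function $\beta_{j-1}$ depends on the replay rounds, but only through the choice of $\pi_{J+1},\dots,\pi_{j-1}$. So we let $I=\Pi^{j-J}$ be the set of all possible values of $(\pi_{J+1},\dots,\pi_j)$, and note that $\ln|I|\le J\ln N$.

For each fixed element of $I$, the corresponding $\hat U(\pi_j)$ is a sum over the replay rounds of terms in $[0,m/(Jb)]$. Their conditional means sum to the corresponding $U_{j-1}(\pi_j)$. The same holds with $\pi^*$ in place of $\pi_j$. With $\theta=Jb/m$ we have $\theta v\le\mu$ and $\ln|I|/\theta\le\delta$. Items 2 and 1 of Lemma 1, evaluated at the element of $I$ that actually occurs, give respectively
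$$\mathbb E\hat U(\pi_j)\le2\,\mathbb E U_{j-1}(\pi_j)+\delta,\qquad\mathbb E\hat U(\pi^*)\ge\tfrac12D_{j-1}-\delta.\tag{5}$$

Combining (1), (4) and (5),
$$\mathbb E F(\pi_j)+8\,\mathbb E U_{j-1}(\pi_j)+5\delta\ \ge\ \mathbb E\mathcal S_j(\pi_j)\ \ge\ \alpha\,\mathbb E\mathcal S_j(\pi^*)\ \ge\ \alpha\big(F(\pi^*)-D_J+2D_{j-1}-4\delta\big).$$
The lemma follows because $\alpha\le1$. ∎

These lemmas do not show that any single call to Algorithm 1 has low regret. The term $D_J-2D_{j-1}$ may be of constant size, and the learner cannot observe it. But it is positive only when the call has moved the list much closer to $\pi^*$, and the next call starts from the list that this one produced. As in the amortized analysis of [10], we therefore bound its sum over all calls.

## 4 Efficient Algorithms for Losses and Payoffs

### 4.1 The algorithm and its guarantee

The complete algorithm calls Algorithm 1 repeatedly with slowly growing blocks, and stops as soon as $T$ rounds have been played.

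---

**Algorithm 2: Contextual Bandits with an Approximation Oracle**

1. input: $T,K,m,N$
2. $B\gets\sqrt{mT\ln N/(K\ln T)}$, $\ M\gets T/B$, $\ \pi_1\gets\mathcal O(\emptyset)$
3. **if** $B\notin[1,T]$ **then** play $\pi_1$ on all rounds and stop
4. **for** epochs $e=0,1,2,\dots$ **do**
   - run Algorithm 1 on $\pi_1,\dots,\pi_{2^e}$ with block length $b_e=\big\lceil B\sqrt{2^e/M}\,\big\rceil$

---

**Theorem 1** (Main Theorem). *For both losses and payoffs, and for every $\alpha$-approximation oracle, Algorithm 2 satisfies*
$$\alpha\text{-regret}=O\Big(\sqrt{mKT\ln N\,\ln T}+K\ln^2T\Big).$$
*The hidden constant is universal, and in particular does not depend on $\alpha$. The total number of oracle calls is at most*
$$1+4\sqrt{\frac{KT\ln T}{m\ln N}}.$$
*Apart from these calls, the algorithm uses $\mathrm{poly}(T,K)$ arithmetic operations and policy evaluations.*

*Proof.* The claim on running time is clear from the description. Write
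$$\Gamma:=\sqrt{mKT\ln N\ln T}=BK\ln T=Mm\ln N.$$
If $B<1$ then $\Gamma\ge mT\ln2$, and if $B>T$ then $\Gamma\ge mT$. The $\alpha$-regret never exceeds $mT$, so the theorem holds in these cases. Assume from now on that $1\le B\le T$, so that $M\ge1$.

*Decomposing the regret.* Fix $\pi^*\in\Pi^*$. Let $T_j$ be the total number of rounds allotted to $\pi_j$, and let $n\le T$ be the last index with $T_n>0$. These numbers are deterministic. Each epoch plays $\pi_1,\pi_2,\dots$ in this order, in blocks of equal length. So even though the last epoch may be cut short,
$$T_1\ge T_2\ge\dots\ge T_n.\tag{6}$$
Each policy is determined before any round on which it is played. The $\alpha$-regret against $\pi^*$ is therefore $\sum_{j=1}^nT_jr_j$.

For $j\ge2$, let $e(j)$ be the epoch in which $\pi_j$ is found, and let $J(j)=2^{e(j)}$, so that $J(j)<j\le2J(j)$. By Lemmas 4 and 5,
$$r_j\le\alpha\big(D_{J(j)}-2D_{j-1}\big)+8\,\mathbb E U_{j-1}(\pi_j)+\frac{9m\ln N}{b_{e(j)}}.\tag{7}$$
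For the first policy we have
$$r_1\le2m-\alpha D_1.\tag{8}$$
For losses this holds because $D_1\le F(\pi^*)$. For payoffs it holds because $r_1\le m$ and $\alpha D_1\le m$.

*Amortizing the distances.* We claim that
$$\sum_{j=2}^nT_jD_{J(j)}\le T_1D_1+2\sum_{i=2}^nT_iD_{i-1}.\tag{9}$$
By (6), the term $j=2$ is at most $T_1D_1$. For $j\ge3$ let $i=\lceil j/2\rceil$, so that $2\le i\le J(j)<j$. By (6) and the monotonicity of $D$, we have $T_jD_{J(j)}\le T_iD_{i-1}$. Each $i$ arises from at most two values of $j$, which proves (9).

Now multiply (7) by $T_j$ and (8) by $T_1$, and sum. By (9), the terms that involve $\alpha$ have a non-positive total. Using (6) and Lemma 2 for the remaining terms, we obtain
$$\sum_{j=1}^nT_jr_j\le2mT_1+8T_1K(1+\ln T)+9m\ln N\sum_{j=2}^n\frac{T_j}{b_{e(j)}}.\tag{10}$$

*Substituting the schedule.* Let $E$ be the last epoch that is started. An epoch with $2^e\ge M$ has length $2^{e+1}b_e\ge2MB>T$, so it is never completed. Hence $2^E\le2M$, and the number of oracle calls is at most $2^{E+1}\le4M$, as claimed. It also follows that every block length used is at most $\sqrt2B+1\le3B$, and that
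$$T_1\le\sum_{e=0}^Eb_e\le E+1+5B=O(B+\ln T).$$
Epoch $e$ finds at most $2^e$ policies, and each of them is played for at most $3B(E-e+1)$ rounds. Therefore
$$\sum_{j=2}^n\frac{T_j}{b_{e(j)}}\le3\sqrt M\sum_{e=0}^E(E-e+1)\,2^{e/2}\le3\sqrt2\,M\sum_{i\ge0}(i+1)2^{-i/2}\le50M.$$
Since $m\le K$, the right side of (10) is $O(BK\ln T+K\ln^2T+Mm\ln N)=O(\Gamma+K\ln^2T)$. This bound holds for every $\pi^*\in\Pi^*$. ∎

### 4.2 Two polynomial-time examples

In both examples there are exponentially many contexts and exact policy optimization is NP-hard. Both have $K=m=1$, so a policy either triggers the single arm or does not.

*Losses.* We place $n$ records on $k\ge3$ servers, each of which holds one pinned record. A context is the set of records touched by a transaction. The transaction suffers a delay only if these records lie on different servers, and only then is the delay observed. A weighted sample is an instance of hypergraph multiway cut. This reduces to node-weighted multiway cut in the incidence graph, which has a 2-approximation [11]. Theorem 1 gives 2-regret $\tilde O(\sqrt{nT\log k})$ in polynomial time.

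*Payoffs.* We choose $k$ of $n$ advertising channels. A context is the set of channels that reach the current user, whose value is observed only if the user is reached. A weighted sample is an instance of maximum coverage, for which the greedy algorithm has factor $1-1/e$ [18]. Theorem 1 gives $(1-1/e)$-regret $\tilde O(\sqrt{kT\log n})$ in polynomial time.

## 5 A Lower Bound for Each Approximation Factor

The classical lower bounds concern $\alpha=1$, and they do not extend to other factors. Indeed, for fixed $\alpha>1$, the small-loss bound of [2] gives $\alpha$-regret logarithmic in $T$ to a learner that can enumerate $\Pi$. We show that under oracle access the $\sqrt T$ rate is necessary.

**Theorem 2.** *Let $\alpha\ge1/2$, with payoffs if $\alpha<1$ and losses otherwise. Let $K\ge4$ be even, let $d,q\ge1$, and let $T\ge Kd$. Consider any learner that chooses one arbitrary arm per round and has access to the policy class only through at most $q$ oracle calls. There is a standard contextual bandit instance with $\Pi^*=\Pi$, and a deterministic $\alpha$-approximation oracle for it, such that*
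$$\ln|\Pi|\le d\ln K+O\big(\alpha^2\ln(qT)\ln T\big)\qquad\text{and}\qquad\alpha\text{-regret}\ge\frac{\sqrt{KdT}}{64}-1.$$
*In particular, if $d\ge\alpha^2\ln(qT)\ln T$, the $\alpha$-regret is at least $\Omega\big(\sqrt{KT\ln|\Pi|/\ln K}\big)-1$.*

The instance contains a hidden policy that beats the visible ones by a factor of about $\alpha$. The next lemma shows that a small visible class lets the oracle satisfy (1) without revealing it. Put $\sigma=1$ for payoffs and $\sigma=-1$ for losses.

**Lemma 6.** *Let $\mathcal X$ be finite with $|\mathcal X|\ge2$, and let $\Lambda\ge1$. There is a family $G$ of functions $\mathcal X\to\{0,1\}$, with $\ln|G|=O(\alpha^2\Lambda\ln|\mathcal X|)$, that has the following property. Suppose the bits $h(x)$, $x\in\mathcal X$, are independent, and each takes each value with probability at least $\frac1{2\alpha}$ (losses) or at most $\frac1{2\alpha}$ (payoffs). Then for every fixed $c:\mathcal X\times\{0,1\}\to\mathbb R_+$, with probability at least $1-2e^{-\Lambda}$ some $g\in G$ satisfies*
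$$\sigma\sum_x\big[c(x,g(x))-\alpha\,c(x,h(x))\big]\ge0.\tag{11}$$

*Proof.* Let $s$ be the least power of two with $s\ge8\alpha^2\Lambda$. Take a 4-wise independent family of hash functions that assign each context a uniform bucket in $[s]$ and an independent uniform bit. Cubic polynomials over a binary field give such a family of size $O((|\mathcal X|+s)^4)$. A member of $G$ is obtained by choosing a hash function, flipping its bits in any set of buckets, and then overriding the result on at most $s$ contexts. Thus $\ln|G|=O(s\ln|\mathcal X|)$.

Write $c(x,z)=c_x+w_x\mathbf 1\{z=z_x\}$ with $c_x,w_x\ge0$. The terms $c_x$ contribute $\sigma(1-\alpha)\sum_xc_x\ge0$ to (11). The rest of (11) equals $\sum_xw_x(S_x/2+Y_x)$, where
$$S_x:=\sigma\big(2\cdot\mathbf 1\{g(x)=z_x\}-1\big)\in\{-1,1\},\qquad Y_x:=\sigma\big(\tfrac12-\alpha\mathbf 1\{h(x)=z_x\}\big).$$
The variables $Y_x$ are independent. Each has non-negative mean, is at least $-\frac12$, and ranges over an interval of length $\alpha$.

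If $|\mathcal X|\le s$, we override every context to make $S_x=1$, and all terms are non-negative. Otherwise, let $H$ consist of $s$ contexts with the largest weights. Put $\omega=\min_{x\in H}w_x$ and $v=\sum_{x\notin H}w_x^2$. By Hoeffding's inequality and the choice of $s$, with probability at least $1-2e^{-\Lambda}$,
$$\sum_{x\in H}Y_x\ge-\frac s4\qquad\text{and}\qquad\sum_{x\notin H}w_xY_x\ge-\frac{\sqrt{sv}}4.$$
We use the overrides to set $S_x=1$ on $H$. Since $\frac12+Y_x\ge0$, the set $H$ then contributes at least $\omega\sum_{x\in H}(\frac12+Y_x)\ge\omega s/4$.

For a bucket $u$, let $W_u$ be the sum of $w_xS_x$ over its contexts outside $H$, before any flips. Flipping the buckets with $W_u<0$ gives
$$\sum_xw_x\Big(\frac{S_x}2+Y_x\Big)\ge\frac{\omega s}4+\frac12\sum_{u=1}^s|W_u|-\frac{\sqrt{sv}}4.\tag{12}$$
If $v\le s\omega^2$, the right side is non-negative. Otherwise, over a random hash function,
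$$\mathbb E W_u^2=\frac vs,\qquad\mathbb E W_u^4\le\frac{\omega^2v}s+\frac{3v^2}{s^2}\le\frac{4v^2}{s^2}.$$
Hölder's inequality gives $\mathbb E|W_u|\ge(\mathbb E W_u^2)^{3/2}/(\mathbb E W_u^4)^{1/2}\ge\frac12\sqrt{v/s}$. So some hash function has $\sum_u|W_u|\ge\frac12\sqrt{sv}$, and the right side of (12) is again non-negative. ∎

*Proof of Theorem 2.* We construct a random instance and bound its average $\alpha$-regret.

*The instance.* Put $k=K/2$, $p=1/(2\alpha)$ and $\epsilon=\frac18\sqrt{Kd/T}\le\frac18$. Contexts $x=(i,\xi)$ are uniform in $\mathcal X=[d]\times[T^3]$, and we call $i$ the *group* of $x$. Arms are pairs $(l,z)\in[k]\times\{0,1\}$. Draw independent uniformly random functions $l^*:[d]\to[k]$ and $h:\mathcal X\to\{0,1\}$.

Given $x=(i,\xi)$, draw independent Bernoulli variables $y(l)$ for $l\in[k]$. Their mean is $\frac12+\sigma\epsilon$ for $l=l^*(i)$ and $\frac12$ otherwise. Independently, draw a bit $\zeta$ that equals $h(x)$ with probability $p$. Set
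$$f(l,z)=y(l)\,\mathbf 1\{z=\zeta\}.$$
The hidden policy $\pi^*(x)=(l^*(i),h(x))$ satisfies
$$\alpha F(\pi^*)=\tfrac12\big(\tfrac12+\sigma\epsilon\big).\tag{13}$$

Take $G$ from Lemma 6 with $\Lambda=\ln(4qT)$. Let $\Pi_0$ contain all policies $x\mapsto(\phi(i),g(x))$ with $\phi:[d]\to[k]$ and $g\in G$. The class $\Pi=\Pi_0\cup\{\pi^*\}$ has the claimed size. On input $\mathcal S$, the oracle finds the best policy in $\Pi_0$, with fixed tie-breaking, and returns it if it satisfies (1) against $\pi^*$. Otherwise $\pi^*$ is optimal in $\Pi$, and the oracle returns $\pi^*$. This is an $\alpha$-approximation oracle for $\Pi$.

*An ideal game.* In the ideal game, the bits $\zeta_t$ are independent and uniform, and the oracle always returns the best policy in $\Pi_0$. This game does not involve $h$, so we may generate $h$ after it ends. If $x$ first appeared on round $t$, let $h(x)$ equal $\zeta_t$ with probability $p$. If $x$ never appeared, let $h(x)$ be uniform. All these choices are independent.

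Conditioned on the contexts being distinct, $l^*$, $h$ and the data have the same joint law as in the real game. So the two games can be coupled to agree unless a context repeats, or some answer of the ideal oracle violates (1) against $\pi^*$. A context repeats with probability at most $1/(2T)$.

Condition on $l^*$ and on the entire ideal game. The queries are then fixed, and $h$ satisfies the assumption of Lemma 6. For a given query, let $c(x,z)$ be the total weight it puts on context $x$ and arm $(l^*(i),z)$. If (11) holds, then the policy $x\mapsto(l^*(i),g(x))$ satisfies (1) against $\pi^*$, and hence so does the best policy in $\Pi_0$. A violation therefore has probability at most $2qe^{-\Lambda}=1/(2T)$.

The two games thus differ with probability at most $1/T$, and the learner's expected totals in them differ by at most 1.

*Regret in the ideal game.* Let $i_t$ be the group on round $t$ and let $(l_t,z_t)$ be the chosen arm. We have $z_t=\zeta_t$ with probability $\frac12$, independently of $y_t(l_t)$. By (13), the $\alpha$-regret against $\pi^*$ equals
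$$\frac\epsilon2\sum_{t=1}^T\Pr[l_t\ne l^*(i_t)].\tag{14}$$

We bound this as in [3]. The ideal oracle is a fixed function, so it reveals nothing about $l^*$. Revealing $y_t(l_t)$ on every round can only help the learner. Fix a group $i$ and the values of $l^*$ on the other groups. Let $P_l$ be the law of the history when $l^*(i)=l$, and let $P_0$ be its law when all means in group $i$ are $\frac12$. Let $\nu_l$ be the expected number of rounds with $(i_t,l_t)=(i,l)$ under $P_0$. Then $\sum_l\nu_l=T/d$, and by the chain rule
$$\mathrm{KL}(P_0\,\|\,P_l)=-\tfrac12\ln(1-4\epsilon^2)\,\nu_l\le4\epsilon^2\nu_l.$$
Let $\rho_t(l)$ be the probability that $l_t=l$, given the earlier history and $i_t=i$. By Pinsker's and Jensen's inequalities,
$$\frac1k\sum_{l=1}^k\mathbb E_{P_l}\rho_t(l)\le\frac1k\sum_{l=1}^k\Big(\mathbb E_{P_0}\rho_t(l)+\epsilon\sqrt{2\nu_l}\Big)\le\frac1k+\epsilon\sqrt{\frac{2T}{dk}}\le\frac34.$$
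Hence every probability in (14) is at least $\frac14$, and (14) is at least $\epsilon T/8=\sqrt{KdT}/64$. The average $\alpha$-regret in the real game is smaller by at most 1, so some choice of $(l^*,h)$ gives the required instance. ∎

## 6 Open Problems

The leading term of Theorem 1 exceeds the bound of Theorem 2 by a factor of $\sqrt{\ln T\ln K}$, and our lower bound does not cover payoffs with $\alpha<1/2$. The replay step also relies on i.i.d. losses. For adversarial losses on i.i.d. contexts, an exact oracle gives $\tilde O(\sqrt T)$ regret [4]. We do not know whether an oracle satisfying only (1) gives the same bound on the $\alpha$-regret.

## A Proof Omitted from Section 2

### A.1 Proof of Lemma 1

For $u\ge0$ we have $e^{-u}\le1-u+u^2/2$. Together with $1+y\le e^y$, this gives
$$\mathbb E_t\big[e^{-\theta Z_t(i)}\big]\le\exp\Big(-\theta\,\mathbb E_t[Z_t(i)]+\tfrac{\theta^2}2\,\mathbb E_t[Z_t(i)^2]\Big).$$
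Let $X(i)=\mu(i)-\frac\theta2v(i)-Z(i)$. Applying this inequality round by round, starting from the last, shows that $\mathbb E e^{\theta X(i)}\le1$. By Jensen's inequality,
$$\mathbb E\max_iX(i)\le\frac1\theta\ln\sum_{i\in I}\mathbb E e^{\theta X(i)}\le\frac{\ln|I|}\theta.$$
This proves item 1. Item 2 follows in the same way, using $e^u\le1+u+u^2$ for $u\in[0,1]$ and taking $X(i)=Z(i)-\mu(i)-\theta v(i)$. ∎
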